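# Quantizer resolution needed to stabilize a reaction-diffusion PDE with input delay under time-triggered zooming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a polylogarithmic factor, how many quantization levels are needed to stabilize an unstable reaction-diffusion PDE with input delay $D$. One point value of the state is sampled with period $h$, the zoom is time-triggered, the model is exact, and the input is unquantized. Let $H$ be the sum of the unstable eigenvalues. Let $G$ be the step response at time $D$ of the sampled all-pass filter with the unstable poles of the plant. The necessary and sufficient number of thresholds is $\min\{1,hH\}\,G$, up to absolute constants and a fixed power of the smaller of $\ln(eG)$ and the number of unstable modes. Necessity holds for every controller. Sufficiency holds with a uniform quantizer, on bounded sets for two levels and globally for three or more. For a fixed number of levels and a large reaction coefficient $\lambda$, the delay multiplies the required sampling frequency by $\exp((1+o(1))\sqrt{8HD})$ if $\lambda^{-3/2}\ll D\ll\lambda^{-1/2}$, and by $\exp(\lambda D+0.79\ldots\sqrt\lambda+O(\ln\lambda))$ if $D$ is fixed.

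## I. Introduction

A digital controller for a thermal, chemical or epidemic process sees the plant through a sensor with finitely many levels and acts after a lag. Each effect has a standard remedy. Input delay in a reaction-diffusion PDE is compensated by a predictor [3], [4], and quantization is compensated by zooming [5]. Koudohode and Bekiaris-Liberis combined the two remedies, for ODEs in [2] and for the reaction-diffusion PDE in [1], using a zoom that follows a clock except at one switching instant. Their condition is that the error of the quantizer be small compared with its range. It is only sufficient, and the state quantizer of [1], which acts on a function space, takes infinitely many values. This leaves open how fine a finite quantizer has to be for a given delay.

The data-rate theorem [7] does not answer this question. It requires $\ln N\ge hH$ for $N$ levels, a bound that does not involve the delay, and it is attained by coders that move their center along a model of the plant (see [8] for recent results on such coders). Quantized point measurements of parabolic PDEs are treated in [6], and sensors with freely adjustable thresholds in [9]. For plants with several modes, both give sufficient conditions. Two earlier results are closer to ours. Ambainis, Bloch and Schweizer [10] solved binary search with delayed answers, which corresponds to one unstable mode and two levels. Braslavsky, Middleton and Freudenberg [11] expressed the effect of delay on the signal-to-noise ratio required by linear control through the Blaschke product of the unstable poles.

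In this paper we give a necessary and a sufficient condition that match up to a polylogarithmic factor, uniformly in the reaction coefficient, delay, sampling period and decay rate. For a bounded number of unstable modes they match up to a constant. Necessity comes from tracking the *surface area* of the cells into which the readings divide the initial states, where the data-rate theorem tracks volume. This leads to an $\ell^1$ extrapolation problem for exponential sums. Sufficiency comes from a predictor that sweeps the output across the quantizer, which leads to the corresponding $\ell^\infty$ problem. We show that one explicit quantity governs both. Probing a quantizer with the input goes back to Delchamps [12], and the contour in our estimates is adapted from Newman [13].

Section II presents the plant, the quantizers and the feedback law. Section III proves the main theorem, and Section IV derives the cost of the delay. Section V lists what remains open.

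*Notation:* We write $\|(u,v)\|=\|u\|_{L^2}+\|v\|_{L^\infty}$ and $\|f\|_{\le t}=\sup_{s\le t}|f(s)|$. The Taylor coefficient of $S$ at $z^k$ is $[z^k]S$, and $\|S\|_{\ell^1}$ is the sum of the moduli of these coefficients. The letter $C$ denotes constants that may change from line to line.

## II. Problem Formulation and Control Design

### A. Sampled Reaction-Diffusion PDE With Input Delay

For $\lambda>\pi^2$ and $D>0$, consider on $x\in(0,1)$ the cascade

$$
\begin{aligned}
&u_t=u_{xx}+\lambda u,\qquad u(t,0)=0,\qquad u(t,1)=v(t,0),\\
&v_t=\tfrac1D v_x,\qquad v(t,1)=U(t),
\end{aligned}\tag{1}
$$

with $(u_0,v_0)\in L^2\times L^\infty$. Fix a period $h>0$ and an irrational sensor position $\bar x\in(0,1)$. Put

$$t_k=(k+1)h,\qquad y_k=u(t_k,\bar x),\qquad m=\lfloor D/h\rfloor,\qquad n=m+1 .$$

The input is zero on $[0,t_0)$ and equals $U_k$ on $[t_k,t_{k+1})$. The mild solution is thus uniquely defined, interval by interval.

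By smoothing and the maximum principle, $X_k=(u,v)(t_k)$ lies in $C_b(0,1)\times L^\infty(0,1)$, whose norm we denote by $|\cdot|$. Moreover $|X_0|\le C\|(u_0,v_0)\|$, and $\|(u,v)(t)\|\le C(|X_k|+|U_k|)$ on $[t_k,t_{k+1}]$. There are bounded linear maps such that

$$X_{k+1}=\mathbf AX_k+\mathbf bU_k,\qquad y_k=\mathbf cX_k. \tag{2}$$

The delay and the strong maximum principle give

$$\mathbf c\mathbf A^i\mathbf b=0\quad(0\le i<m),\qquad \mathbf c\mathbf A^m\mathbf b>0. \tag{3}$$

Let $\sigma_j=\lambda-j^2\pi^2$ and $\phi_j(x)=\sqrt2\sin j\pi x$, so that $\phi_j(\bar x)\ne0$. The predictor coordinates

$$\ell_j(u,v)=\langle u,\phi_j\rangle-\phi_j'(1)D\int_0^1e^{-\sigma_jDx}v(x)\,dx$$

satisfy $\dot\ell_j=\sigma_j\ell_j-\phi_j'(1)e^{-\sigma_jD}U$. Since Vandermonde matrices are invertible, $p$ consecutive inputs can bring $\ell_1,\dots,\ell_p$ to zero.

The projection $\Pi_pX=\sum_{j\le p}\ell_j(X)(\phi_j,0)$ commutes with $\mathbf A$. Under zero input, $v$ vanishes after time $D$, and the $\ell_j$ are then the Fourier coefficients of $u$. Hence

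$$|\mathbf A^k(I-\Pi_p)|\le C_p\,e^{\sigma_{p+1}kh}. \tag{4}$$

### B. Properties of the Quantizer

An $N$-level quantizer is a nondecreasing map $q:\mathbb R\to\{0,\dots,N-1\}$. The controller receives the readings

$$r_k=q(y_k/\mu_k).$$

The input $U_k$ is an arbitrary function of $r_0,\dots,r_k$, and the zoom $\mu_k>0$ is a function of $r_0,\dots,r_{k-1}$. The loop is *admissible* if at least one of the following holds.

- **Z1 (time-triggered zoom).** Only countably many sequences $(\mu_k)$ occur as the initial state varies.
- **Z2 (delayed zoom).** Each $\mu_k$ depends only on $r_0,\dots,r_{k-n}$.

Z1 covers any schedule that is switched or restarted finitely often in response to the readings, in particular the sampled form of the schedule in [1]. Z2 covers zoom commands that suffer the same delay as the input.

The loop *attains the rate* $\omega\ge0$ if every solution with $\|(u_0,v_0)\|\le1$ is $O(e^{-\omega t})$. The implied constant may depend on the solution.

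Our design uses the uniform quantizer

$$q_N(y)=\#\{i\in\{1,\dots,N-1\}: y>i-N/2\}.$$

Its readings $0$ and $N-1$ are called *saturated*. For $N=2$ it reports only whether $y>0$.

### C. Predictor-Feedback Law Using Quantized Measurements

Given $\omega$, let $d$ be the number of indices with $s_j:=\sigma_j+\omega>0$. Define

$$a_j=e^{hs_j},\qquad H=\sum_{j\le d}s_j,\qquad \gamma=hH,\qquad \eta=\min\{1,\gamma\},$$

$$F(z)=\prod_{j\le d}\frac{a_j-z}{1-a_jz}=\sum_{i\ge0}g_iz^i,\qquad G=\sum_{i=0}^mg_i,\qquad L=\min\{d,\ln(eG)\}. \tag{5}$$

The $g_i$ are positive because

$$\frac{a-z}{1-az}=\frac1a+\frac{a-1/a}{1-az}. \tag{6}$$

Also $G\ge g_0=e^\gamma$, so $L\ge1$.

Let $V$ be the real span of the functions $t\mapsto a_j^t$, $j\le d$. It is invariant under translation. Its two extrapolation constants are

$$\Lambda_1=\sup_{0\ne f\in V}\frac{|f(0)|}{\sum_{i\le-n}|f(i)|},\qquad \Lambda_\infty=\sup_{0\neq f\in V}\frac{|f(0)|}{\sup_{i\le-n}|f(i)|},$$

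where $i$ runs over integers. Note that $\Lambda_\infty\ge1$. Put $\mathcal B=\{f\in V:\|f\|_{\le m}\le1\}$.

The normalized free output is

$$e^{\omega kh}\mathbf c\mathbf A^kX_0=f(k)+w_k,\qquad f(t)=\sum_{j\le d}\ell_j(X_0)\phi_j(\bar x)a_j^t. \tag{7}$$

By (4), there is $\delta>0$ such that $|X_0|\le\delta$ implies $f\in\mathcal B$ and $|w_k|\le1$ for all $k$.

*Estimator.* The controller will subtract offsets $o_k$ from (7). Let $\mathcal F_k$ be the set of $f\in\mathcal B$ for which there are $|w_i|\le1$ with

$$r_i=q_N(f(i)+w_i-o_i),\qquad n\le i\le k. \tag{8}$$

Choose $\hat f_k\in\mathcal F_k$, or $\hat f_k=0$ if this set is empty.

If $\gamma>10^{-3}$, set $o_k=\hat f_{k-n}(k)$. Otherwise divide the times $k\ge n$ into consecutive groups of $K=\lfloor1/(100\gamma)\rfloor$. In the group starting at $k_0$, set

$$o_{k_0+l}=\hat f_{k_0-n}(k_0+l)+\Big(l-\frac{K-1}2\Big)\frac{N-1}4,\qquad 0\le l<K. \tag{9}$$

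In both cases $o_k$ is known at time $k-n$, and $|o_k|\le Ca_1^k$ whatever the readings are.

*Frame.* A frame has integer parameters $T,p,T'$ with $T+p\le T'$. It uses the zoom $\mu_k=e^{-\omega kh}$ and has three phases.

1. For $0\le k<T$, use (3) to choose $U_k$ such that
$$\sum_{i=0}^k\mathbf c\mathbf A^{k+m-i}\mathbf b\,U_i=-e^{-\omega(k+n)h}o_{k+n}. \tag{10}$$
2. Write $\hat f_T(t)=\sum_{j\le d}\hat\xi_j\phi_j(\bar x)a_j^t$. Let $\hat X_k$ solve (2) with the actual inputs and $\hat X_0=\sum_j\hat\xi_j(\phi_j,0)$. Choose $U_T,\dots,U_{T+p-1}$ such that $\Pi_p\hat X_{T+p}=0$.
3. Apply zero input until time $T'$.

A frame *of radius $\nu$* is obtained by multiplying these inputs and zoom values by $\nu/\delta$. Only finitely many strings of readings are possible, so its inputs are bounded by $C\nu$.

## III. Stabilizability Under Measurement Quantization

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ such that the following holds for all $\lambda>\pi^2$, $D,h>0$, $\omega\ge0$, $N\ge2$ and irrational $\bar x\in(0,1)$.*

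*(i) If an admissible $N$-level loop attains the rate $\omega$, then $\gamma\le\ln N$ and*

$$N-1\ \ge\ c_1\,\eta\,G\,L^{-4}.$$

*(ii) Suppose that*

$$N-1\ \ge\ c_2\,\eta\,G\,L^{2}.$$

*Then there are $\omega'>\omega$ and a loop with quantizer $q_N$ and one fixed zoom sequence such that $\|(u,v)(t)\|\le Ce^{-\omega't}$ whenever $\|(u_0,v_0)\|\le1$.*

*(iii) Under the condition of (ii) and $N\ge3$, there is a loop with quantizer $q_N$, satisfying Z1, for which the origin is Lyapunov stable and every solution is $O(e^{-\omega't})$.*

The proof gives $c_1=1/40$ and $c_2=2\cdot10^6$, which we have not optimized. Lemma 1 bounds $N$ below by $\Lambda_1$, and Lemma 2 compares $\Lambda_1$ and $\Lambda_\infty$ with $G$. Lemmas 3 and 4 analyze the feedback law in terms of $\Lambda_\infty$.

**Lemma 1.** *If an admissible $N$-level loop attains the rate $\omega$, then $N\ge e^\gamma$ and $N-1\ge\Lambda_1$.*

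*Proof.* Consider the initial states $(\sum_{j\le d}\xi_j\phi_j,0)$, with $\xi$ in the Euclidean unit ball of $\mathbb R^d$.

Under Z1, there is a set of $\xi$ of positive outer measure that share one zoom sequence and one bound $\|(u,v)(t_k)\|\le C_0e^{-\omega t_k}$. Modify the loop so that it uses this zoom sequence for every $\xi$, keeping the maps from readings to inputs. Solutions starting in that set are unchanged. We may therefore assume that Z2 holds, and that the set $S$ of $\xi$ obeying this bound has positive outer measure.

*Cells.* A *$k$-cell* is the set of $\xi$ in the ball that produce given readings $r_0,\dots,r_{k-1}$. For $k\le0$ it is the whole ball. Put $\psi_k=(\phi_j(\bar x)a_j^{k+1})_{j\le d}$.

On a $(k-m)$-cell, the zoom $\mu_k$ is constant by Z2, and $e^{\omega t_k}y_k-\psi_k\cdot\xi$ is constant by (3). Thus $r_k$ is a nondecreasing function of $\psi_k\cdot\xi$ on that cell, and it jumps across at most $N-1$ hyperplanes orthogonal to $\psi_k$. By induction, all cells are convex. The state at time $t_k$ is affine on each $k$-cell, so $S$ is measurable. From now on we ignore cells of volume zero.

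Two points $\xi,\xi'\in S$ in the same $k$-cell receive the same input before $t_k$. Hence

$$|\xi_j-\xi'_j|\le2C_0\,a_j^{-k-1},\qquad j\le d. \tag{11}$$

It follows that $\operatorname{vol}S\le N^k(2C_0)^de^{-\gamma(k+1)}$ for all $k$, so $N\ge e^\gamma$.

*Surface area.* For a cell $\Omega$ with outer unit normal $\mathbf n$ and a vector $\zeta\ne0$, Cauchy's projection formula reads

$$P(\Omega,\zeta):=|\zeta|\operatorname{vol}_{d-1}(\operatorname{proj}_{\zeta^\perp}\Omega)=\frac12\int_{\partial\Omega}|\zeta\cdot\mathbf n| .$$

For $d=1$, area means counting measure. Let $P_k(\zeta)$ be the sum of $P(\Omega,\zeta)$ over all $k$-cells. With $e_1$ the first coordinate vector, (11) and Fubini's theorem give

$$\operatorname{vol}S\le2C_0\,a_1^{-k-1}P_k(e_1). \tag{12}$$

All interfaces created by the reading $r_k$ are orthogonal to $\psi_k$. Write their total area as $\beta_k|\psi_k|$. Each piece of interface bounds two new cells, so

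$$P_{k+1}(\zeta)=P_k(\zeta)+\beta_k|\psi_k\cdot\zeta| . \tag{13}$$

Inside a $(k-m)$-cell, these interfaces lie in at most $N-1$ hyperplane sections. The projection of a section lies in the projection of the cell. Therefore, for every $\zeta$,

$$\beta_k|\psi_k\cdot\zeta|\le(N-1)P_{k-m}(\zeta)=(N-1)\Big(P_0(\zeta)+\sum_{0\le i\le k-n}\beta_i|\psi_i\cdot\zeta|\Big). \tag{14}$$

The numbers $\beta_i$ do not depend on $\zeta$, so we may use a different direction for each $k$.

*Conclusion.* Suppose $N-1<\Lambda_1$. Choose $f\in V$ with $f(0)=1$ and $(N-1)\sum_{i\le-n}|f(i)|<1$. By dominated convergence, there is $\theta\in(1/a_d,1)$ with

$$\kappa:=(N-1)\sum_{i\le-n}\theta^i|f(i)|<1 .$$

Let $\zeta_k$ be the vector with $\psi_i\cdot\zeta_k=f(i-k)$ for all $i$. Then $|\zeta_k|\le Ca_d^{-k}\le C\theta^k$. Taking $\zeta=\zeta_k$ in (14) gives

$$\beta_k\theta^{-k}\le C+\kappa\max_{i<k}\beta_i\theta^{-i}.$$

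Thus $\beta_k=O(\theta^k)$. By (13), $P_k(e_1)=O((\theta a_1)^k)$, which contradicts (12). ∎

*Remark.* For $d=1$ we have $\Lambda_1=a_1^m(a_1-1)$, and (13)–(14) with $N=2$ reduce to the counting recursion of delayed binary search [10].

**Lemma 2.** *One has*

$$\max\{\Lambda_1,e^\gamma-1\}\ge\frac{\eta G}{40L^4},\qquad \Lambda_\infty\le24L^2G .$$

*Proof.* **Step 1: preliminary bounds.** We have

$$\ln F(z)=\gamma+\sum_{i\ge1}\frac{z^i}{i}\sum_j(a_j^i-a_j^{-i}),$$

and $a^i-a^{-i}\ge2i\ln a$ for $a\geq1$. Hence $F$ dominates both $\exp(\gamma/(1-z))$ and $\exp(2\gamma z/(1-z))$, coefficient by coefficient. Since $G=[z^m]\,F/(1-z)$,

$$G\ge\sum_{k\ge0}\frac{\gamma^k}{k!}\binom{m+k}k\ge\cosh\sqrt{\gamma n},\qquad G\ge\sum_{k\ge0}\frac{(2\gamma)^k}{k!}\binom mk. \tag{15}$$

In particular $\sqrt{\gamma n}\le\ln(2G)$.

The function $B=1/F=\sum b_iz^i$ is a Blaschke product of degree $d$ with zeros $1/a_j$. It satisfies $b_0=e^{-\gamma}$ and $F(z)=B(1/z)$. Hardy's inequality states that $\sum_i|[z^i]\varphi|/(i+1)\le\pi\|\varphi\|_{H^1}$ [14, Ch. 3]. We apply it to $B'$, whose $H^1$ norm is $d$. Together with Parseval's identity this gives

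$$\sum_{i\ge1}|b_i|\le\pi d,\qquad \sum_{i\ge1}b_i^2=1-e^{-2\gamma}\le2\gamma. \tag{16}$$

**Step 2: test functions.** For a real polynomial $\chi=\sum\chi_iz^i$, define $f_\chi\in V$ by

$$f_\chi(k)=-\sum_j\operatorname*{Res}_{z=1/a_j}\chi(z)F(z)z^{-k-1}.$$

On the unit circle $F(z)=\sum_ib_iz^{-i}$. The residue theorem on that circle therefore yields

$$f_\chi(k)=[z^k](\chi F)-\sum_{i\ge0}b_i\chi_{k+i},\qquad k\in\mathbb Z, \tag{17}$$

where coefficients with negative index are zero.

Let $\mathcal C$ be the circle $1-|z|^2=|1-z|^2/\gamma$, which touches the unit circle from inside at $1$. In the variable $\tau=(1+z)/(1-z)$ it is the line $\operatorname{Re}\tau=1/\gamma$, and

$$F=\prod_j\frac{1+\alpha_j\tau}{1-\alpha_j\tau},\qquad \alpha_j=\frac{a_j-1}{a_j+1},\qquad\sum_j\alpha_j\le\frac\gamma2 .$$

So $\mathcal C$ encloses all poles of $F$. On $\mathcal C$, superadditivity of $\operatorname{artanh}$ gives

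$$|F|\le\prod_j\frac{1+\alpha_j/\gamma}{1-\alpha_j/\gamma}\le3 .$$

For $k\le-1$, write $f_\chi(k)$ as an integral over $\mathcal C$ and sum the geometric series:

$$\sum_{k\le-1}|f_\chi(k)|\le\frac3{2\pi}\oint_{\mathcal C}\frac{|\chi(z)|}{1-|z|}|dz|\le\frac{3\gamma}\pi\oint_{\mathcal C}\frac{|\chi(z)|}{|1-z|^2}|dz| .$$

At arc distance $t$ from $1$ on $\mathcal C$ we have $|1-z|\ge2t/\pi$, so $|1-z^n|/|1-z|\le\min\{n,\pi/t\}$. Integration gives

$$\sum_{k\le-1}|f_\chi(k)|\le\begin{cases}12\gamma n,&\chi=(1-z^n)^2,\\ 9\gamma n^2,&\chi=(1-z^n)^3/(1-z).\end{cases}\tag{18}$$

**Step 3: the lower bound.** By translation, $\Lambda_1\ge|f(m)|/\sum_{k\le-1}|f(k)|$ for every nonzero $f\in V$.

If $G<40$, then $e^\gamma-1\ge\eta G/40$ and we are done. Let $G\ge40$ and take $\chi=(1-z^n)^3/(1-z)$. Its first $n$ coefficients equal $1$, and $\sum\chi_i^2=6n$. By (15)–(17),

$$f_\chi(m)\ge G-1-\sqrt{12\gamma n}\ge G-1-\sqrt{12}\,\ln(2G)\ge G/2 .$$

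Hence (18) gives

$$\Lambda_1\ge\frac{\gamma G}{18(\gamma n)^2}\ge\frac{\eta G}{18\ln^4(eG)} .$$

This settles the case $L=\ln(eG)$. Now let $L=d$. If $m=0$, then $G=e^\gamma$ and $e^\gamma-1\ge\eta G/2$. If $m\ge1$, take $\chi=1$. Then (16) and (17) give $\Lambda_1\ge g_m/(\pi d)$.

The series $(1-a_1z)F(z)/(1-z)$ has nonnegative coefficients, so $G\ge a_1(G-g_m)$. Since $\ln a_1\ge\gamma/d$,

$$g_m\ge(1-1/a_1)G\ge\eta G/(2d).$$

Thus $\Lambda_1\ge\eta G/(2\pi d^2)$, which suffices.

**Step 4: the upper bound.** Let $\chi$ be $1$ or $(1-z^n)^2$. The series $B\chi\sum_{i\le m}g_iz^i$ has the form $1+\sum_{i\ge n}\kappa_iz^i$ and vanishes at every $1/a_j$. Hence $f(0)=-\sum_{i\ge n}\kappa_if(-i)$ for all $f\in V$, and

$$\Lambda_\infty\le G\,\|B\chi\|_{\ell^1}.$$

For $\chi=1$, this norm is at most $1+\pi d\le24d^2$.

For $\chi=(1-z^n)^2$ and $i>2n$, formula (17) gives $[z^i](B\chi)=-f_\chi(2n-i)$. By (18), these coefficients contribute at most $12\gamma n$. By (16), the others contribute at most $4\sum_{i\le2n}|b_i|\le4+8\sqrt{\gamma n}$. The total is at most $24\ln^2(eG)$. ∎

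**Lemma 3.** *Suppose that*

$$N-1\ge12000\,\eta\,\Lambda_\infty. \tag{19}$$

*Then any two members of $\mathcal F_k$ differ by at most $4$ at every integer $i\le k$.*

*Proof.* Two members of $\mathcal B$ differ by at most $2$ on $(-\infty,m]$. An unsaturated reading $r_i$ confines $f(i)$ to an interval of length $3$.

First let $\gamma>10^{-3}$, so that $N-1\ge12\Lambda_\infty$. We prove the bound $3$ by induction on $k$. If $k\geq n$ and $f\in\mathcal F_k$, then both $f$ and $\hat f_{k-n}$ lie in $\mathcal F_{k-n}$. Therefore

$$|f(k)+w_k-o_k|\le3\Lambda_\infty+1<N/2-1 .$$

So $r_k$ is unsaturated, which completes the induction.

Now let $\gamma\le10^{-3}$. We use Newman's inequality [13]: a real exponential sum $g$ whose exponents are positive and add up to $\gamma$ satisfies

$$\|g'\|_{\le t}\le11\gamma\|g\|_{\le t}. \tag{20}$$

We claim that every group completed by time $k$ contains a sample at which all members of $\mathcal F_k$ lie in one interval of length $3$.

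The claim at time $k$ implies the lemma at time $k$. Indeed, let $g$ be a difference of two members. Each real $t\le k$ is within $2K$ of a time, at most $k$, where $|g|\le3$. By (20),

$$\|g\|_{\le k}\le3+22\gamma K\|g\|_{\le k},\qquad\text{so}\qquad\|g\|_{\le k}\le4. \tag{21}$$

We prove the claim by induction on the groups. Consider the group starting at $k_0$. Take $f\in\mathcal F_{k_0+K-1}$ and put $g=f-\hat f_{k_0-n}$. By the induction hypothesis, (21) holds at time $k_0-n$. Applying the definition of $\Lambda_\infty$ to translates of $g$ gives $\|g\|_{\le k_0}\le4\Lambda_\infty$. By (20), $\|g\|_{\le k_0+K}\le4\Lambda_\infty+11\gamma K\|g\|_{\le k_0+K}$, and hence

$$\|g\|_{\le k_0+K}\le5\Lambda_\infty,\qquad\|g'\|_{\le k_0+K}\le55\gamma\Lambda_\infty\le\frac{N-1}4 .$$

Put $z_l=f(k_0+l)-o_{k_0+l}$. Since $K-5\ge0.004/\gamma$, condition (19) gives $(K-5)(N-1)/8\ge6\Lambda_\infty$. With (9) this yields

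$$z_0>\frac N2,\qquad z_{K-1}<-\frac N2,\qquad|z_{l+1}-z_l|\le\frac{N-1}2 .$$

So the first reading of the group is $N-1$ and the last is $0$.

Let $l\ge1$ be the first position whose reading is not $N-1$. It depends only on the readings. If that reading is unsaturated, the claim holds. If it is $0$, then $z_l\le1$. The previous reading gives $z_{l-1}>N/2-2$, and hence $z_l>-3/2$. The claim holds in this case too. ∎

**Lemma 4.** *Assume (19) and put $Q=I-\Pi_d$. For every $\rho>e^{-\omega h}$ and $\varepsilon>0$, the parameters $T,p,T'$ can be chosen so that a frame of any radius $\nu$ satisfies*

$$|X_{T'}|\le\varepsilon\rho^{T'}\nu\quad\text{if }|X_0|\le\nu, \tag{22}$$

$$|QX_{T'}|\le\varepsilon\rho^{T'}(\nu+|QX_0|)\quad\text{for every }X_0. \tag{23}$$

*Proof.* By homogeneity, take $\nu=\delta$. The coefficients and right-hand sides of the triangular system (10) grow at most geometrically. So there is $\Gamma$, independent of $T$, $p$ and the readings, such that $|U_k|\le C\Gamma^k$ for $k<T$ and $|\hat X_T|\le C\Gamma^T$.

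Choose first $\alpha>0$ small, and then $p\ge d$ large, so that

$$|\mathbf A|^\alpha e^{-\omega h}<\rho^{1+\alpha},\qquad\Gamma e^{\sigma_{p+1}h\alpha}<\rho^{1+\alpha}.$$

The second choice is possible because $\sigma_p\to-\infty$. Let $T'=T+\lceil\alpha T\rceil$ and let $T\to\infty$.

Phase 2 leaves $|\hat X_{T+p}|\le C_p\Gamma^T$ and $\Pi_p\hat X_{T+p}=0$. By (4), uniformly over all readings,

$$|\hat X_{T'}|\le C_p\Gamma^Te^{\sigma_{p+1}h\alpha T}=o(\rho^{T'}). \tag{24}$$

We also have $X_{T'}=\hat X_{T'}+\mathbf A^{T'}(X_0-\hat X_0)$ and $Q\hat X_0=0$. Since $\sigma_{d+1}\le-\omega$, estimates (4) and (24) give (23) for large $T$.

Now let $|X_0|\le\delta$. By (7) and (10), the readings satisfy (8) up to time $T$, so the function $f$ in (7) lies in $\mathcal F_T$. By Lemma 3, $|f-\hat f_T|\le4$ at the times $T-d+1,\dots,T$. Inverting a fixed Vandermonde matrix gives $a_j^T|\ell_j(X_0)-\hat\xi_j|\le C$ for $j\le d$. Together with (4), this shows that

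$$|\mathbf A^T(X_0-\hat X_0)|\le Ce^{-\omega hT}.$$

Hence $|\mathbf A^{T'}(X_0-\hat X_0)|\le C|\mathbf A|^{\alpha T}e^{-\omega hT}=o(\rho^{T'})$, and (22) follows. ∎

*Proof of Theorem 1.* Part (i) follows from Lemmas 1 and 2.

*(ii)* The quantities $\eta$ and $G$ are continuous in $\omega$, since a factor of $F$ with $a_j=1$ equals $1$. A small increase of $\omega$ raises $d$ by at most one. So there is $\omega_1>\omega$ at which $\eta GL^2$ is at most five times its value at $\omega$. By Lemma 2, condition (19) holds at $\omega_1$ when $c_2=2\cdot10^6$.

From now on, frames, $d$ and $Q$ refer to $\omega_1$. Fix $\omega'\in(\omega,\omega_1)$ and put $\rho=e^{-\omega'h}<1$. Take $\varepsilon=1$ in Lemma 4, and choose $\nu_0$ that bounds $|X_0|$ for all initial states of norm at most $1$. Run consecutive frames of radii $\nu_0\rho^{jT'}$, $j=0,1,\dots$. The zoom sequence is fixed, and (22) gives $|X_k|+|U_k|\le C\rho^k$.

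*(iii)* Since $N\ge3$, the zoom $2\tau/(N-2)$ performs a *test at level $\tau$*: the reading is unsaturated if $|y_k|<\tau$, and only if $|y_k|\le\tau$. The first $d$ modes are observable, so there is $C_1\ge|\mathbf A^d|$, larger than $\max_{i<d}|\mathbf c\mathbf A^i|$, such that

$$|\mathbf A^dX|\le C_1\Big(\max_{i<d}|\mathbf c\mathbf A^iX|+|QX|\Big). \tag{25}$$

Put $C_2=C_1(C_1+1)$, and use Lemma 4 with $\varepsilon=\rho^d/(4C_2)$.

We use zoom-out and zoom-in stages as in [5]. A *cycle* with scale $\nu$ begins with $d$ tests at level $C_1\nu$ under zero input.

- If some reading is saturated, the cycle *fails* and ends. The next scale is $2C_1\nu$.
- Otherwise the cycle *passes* and continues with a frame of radius $C_2\nu$. The next scale is $\rho^{T'+d}\nu$.

Let $X$ be the state at the start of a cycle. If $|X|\le\nu$, the cycle passes, and by (22) the same inequality holds at the start of the next one. From then on the state and the input are $O(\rho^k)$.

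This situation is always reached. Put $\varsigma=|QX|/\nu$. A failed cycle at least halves both $\varsigma$ and $|X|/\nu$, so infinitely many cycles pass. By (23), a passed cycle replaces $\varsigma$ by at most $(1+\varsigma)/4$. Hence eventually $\varsigma\le1$ at the start of every cycle. In the next passed cycle, (25) gives $|\mathbf A^dX|\le C_2\nu$. By (22), the following cycle starts with $|X|\le\nu$.

For Lyapunov stability, precede the cycles by a waiting phase. Apply zero input and test at level $\rho^k$ until the first saturated reading, at a time $k_*\le\infty$. By (4) and (25),

$$|X_k|\le C_3(1+|X_0|)\rho^k,\qquad k\le k_*+1 .$$

If $k_*=\infty$, this is the required decay. Otherwise start the cycles at time $k_*+1$ with scale $2C_3\rho^{k_*+1}$.

If $|X_0|\le1$, no cycle fails, and $|X_k|+|U_k|\le C\rho^k$ with a uniform constant. For any fixed $k_1$, a sufficiently small initial state has $k_*>k_1$. Up to time $k_1$ its input is then zero and $|X_k|\le|\mathbf A|^{k_1}|X_0|$. These two bounds give Lyapunov stability.

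Finally, the zoom sequence is determined by $k_*$ and the finite set of failed cycles, so Z1 holds. ∎

## IV. Dependence on the Delay and the Reaction Coefficient

Fix $N\ge2$ and $\omega\ge0$. Let $h_*$ be the supremum of the periods for which some admissible $N$-level loop attains the rate $\omega$, and put

$$\mathcal P=\frac1{Hh_*}.$$

The data-rate bound says only that $\mathcal P\ge1/\ln N$, so the growth of $\mathcal P$ measures the cost of the delay. Note that $H\sim\frac2{3\pi}\lambda^{3/2}$ as $\lambda\to\infty$.

**Theorem 2.** *For fixed $N$ and $\omega$, the following hold.*

*(a) Over any set of pairs $(\lambda,D)$, $\mathcal P$ is bounded if and only if $HD$ is bounded.*

*(b) If $\lambda^{3/2}D\to\infty$ and $\lambda^{1/2}D\to0$, then $\ln\mathcal P\sim\sqrt{8HD}$.*

*(c) If $D$ is fixed and $\lambda\to\infty$, then*

$$\ln\mathcal P=\lambda D+\frac{2\sqrt2\,\ln(1+\sqrt2)}\pi\sqrt\lambda+O(\ln\lambda).$$

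*(d) If $\lambda$ is fixed and $D\to\infty$, then $\mathcal P$ lies between two positive constant multiples of $e^{(\lambda-\pi^2+\omega)D}$.*

The proof needs estimates of $G$ that are uniform in $h$.

**Lemma 5.** *Let $\gamma\le\ln N$. For every $s>s_1$,*

$$G\le Ne^{sD}\prod_{j\le d}\frac{s+s_j}{s-s_j}. \tag{26}$$

*There is also a positive nondecreasing function $\vartheta$, depending on $D$ alone, such that*

$$\vartheta(D)\,W\le G\le2N\,W,\qquad W=e^{s_1D}\prod_{j=2}^d\frac{s_1+s_j}{s_1-s_j}. \tag{27}$$

*Proof.* For $z=e^{-hs}$ and $s>s_j$,

$$\frac{a_j-z}{1-a_jz}=\frac{\sinh(h(s+s_j)/2)}{\sinh(h(s-s_j)/2)}=a_j\frac{1-e^{-h(s+s_j)}}{1-e^{-h(s-s_j)}} .$$

Since $\sinh t/t$ increases and $(1-e^{-t})/t$ decreases for $t>0$,

$$\frac{s+s_j}{s-s_j}\le\frac{a_j-z}{1-a_jz}\le a_j\frac{s+s_j}{s-s_j}. \tag{28}$$

Together with $G\le z^{-m}F(z)$ and $\prod_ja_j\le N$, this proves (26).

Let $\tilde F=\sum\tilde g_iz^i$ be the product of the factors of $F$ with $j\ge2$. The $i$th partial sum of the coefficients of the first factor is $(a_1+1)a_1^i-1$, which lies between $a_1^{i+1}$ and $2a_1^{i+1}$. Hence $G$ lies between one and two times

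$$a_1^n\sum_{i\le m}\tilde g_ia_1^{-i}=a_1^n\,\tilde F(1/a_1)\,\Pr(Y\le m),$$

where $Y$ has the probability generating function $\tilde F(z/a_1)/\tilde F(1/a_1)$. By (28), $W\le a_1^n\tilde F(1/a_1)\le NW$.

By (6), $Y$ is a sum of independent variables $Y_2,\dots,Y_d$. Each $Y_j$ is a mixture of $0$ and a geometric variable on $\{0,1,\dots\}$ with ratio $a_j/a_1$. Thus $hY_j$ is stochastically dominated by an exponential variable $Z_j$ of rate $\pi^2(j^2-1)$. Taking the $Z_j$ independent, we get

$$\Pr(Y\le m)\ge\vartheta(D):=\Pr\Big(\sum_{j=2}^\infty Z_j\le D\Big).$$

This is positive for every $D>0$, because the means of the $Z_j$ are summable. ∎

*Proof of Theorem 2.* Every feasible period has $\gamma\le\ln N$, and in this range $\eta$ is comparable to $\gamma$. Let $G_-$ and $G_+$ be the infimum and supremum of $G$ over this range, and put $L_+=\min\{d,\ln(eG_+)\}$. We use Theorem 1 and the inequality $G/\ln^4(eG)\ge\sqrt G/C$. They give, with $C$ depending only on $N$,

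$$\frac1C\max\Big\{\sqrt{G_-},\ \frac{G_-}{L_+^4}\Big\}\le\mathcal P\le C\,G_+L_+^2. \tag{29}$$

*(a)* By (15), $G_-\ge\cosh\sqrt{HD}$. By (26) with $s=2H$, $G_+\le3Ne^{2HD}$.

*(b)* Take $s=\sqrt{2H/D}$ in (26). The assumptions give $s/s_1\to\infty$, so

$$\ln G_+\le\ln N+sD+(2+o(1))H/s\sim\sqrt{8HD}.$$

In the second bound of (15), keep only the term $k=\lfloor\sqrt{2\gamma m}\rfloor$. Uniformly in $h$, we have $\gamma m=HD+O(1)\to\infty$ and $k/m\to0$. By Stirling's formula, that term is at least

$$\frac{(2\gamma(m-k))^k}{k!^2}=e^{(2+o(1))k}.$$

Thus $\ln G_\pm\sim\sqrt{8HD}$, and (29) applies.

*(c)* Put $R=\sqrt{\lambda+\omega}/\pi$, so that $d<R\le d+1$. Then

$$\ln W=s_1D+\sum_{j=2}^d\ln\frac{2R^2-1-j^2}{j^2-1}=\lambda D+R\int_0^1\ln\frac{2-x^2}{x^2}\,dx+O(\ln\lambda).$$

The integral equals $2\sqrt2\ln(1+\sqrt2)$. Since $L_+\le d=O(\sqrt\lambda)$, the claim follows from (27) and (29).

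*(d)* Here $d$ and the product in $W$ are fixed, so (27) and (29) give the claim. ∎

## V. Conclusions and Future Work

For a sampled point sensor with time-triggered or delayed zoom, the number of thresholds needed to stabilize (1) is $\min\{1,hH\}\,G$, within the factors stated in Theorem 1. For a fixed number of levels, the data-rate bound gives the right order of the sampling frequency exactly when $HD$ is bounded. For large $\lambda$ this means $D=O(\lambda^{-3/2})$, which is much shorter than the time constant, about $1/\lambda$, of the most unstable mode.

Three questions remain open. The two bounds in Theorem 1 differ by a constant times $L^6$, and we do not know the correct power of $L$. The feedback law relies on an exact model, and its probing inputs can cause a very large overshoot, so the resolution needed under disturbances or input constraints is not settled here. Finally, we have treated one sensor, and a matching law for several sensors is not known to us.
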